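\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\IQ}{I_{\mathrm{rDLQ}}}
\newcommand{\VHK}{V_{\mathrm{HK}}}
\newcommand{\VGHK}{V_{\mathrm{GHK}}}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asu}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\title[A short proof of the double-loop randomized quasi-Monte Carlo bounds]{A short proof of the error and work bounds for the double-loop randomized quasi-Monte Carlo estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nested integrals $\int f\left(\int g(\bs y,\bs x)\di\bs x\right)\mathrm{d}\bs y$ can be estimated with scrambled low-discrepancy points in both loops. Bartuska, Carlon, Espath, Krumscheid, and Tempone bounded the bias, variance, and computational work of this estimator, relying on three separate theorems about scrambled nets. We give a short proof of their bounds that assumes none of these theorems. All three follow from one inequality, obtained by counting the points in the support of a Haar function. A finite-difference argument replaces the Sobolev and conjugate moment assumptions of the original statement by plain integrability, and the work bounds follow by substitution. The only quadrature estimate that we quote in the proof is the classical Koksma--Hlawka bound.
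\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The expected information gain of an experiment \cite{Rya03} and the value of information in medical decisions \cite{Fan22} are integrals of a nonlinear function of another integral. Such nested integrals are expensive to sample, because the nonlinearity turns the noise of the inner average into a bias. With Monte Carlo (MC) samples in both loops, an error tolerance $TOL$ costs $\cO(TOL^{-3})$ evaluations of the integrand \cite{Rya03,Hon09}.

Bartuska et al.\ \cite{BCE} use randomized quasi-Monte Carlo (rQMC) points in both loops. Their main result on this double-loop (rDLQMC) estimator consists of a bias bound, a variance bound, and the resulting work bound \cite[Props.~3--5]{BCE}. Leaving discretization aside, the work is almost $\cO(TOL^{-3/2})$ when the outer integrand has mild boundary singularities. For smooth integrands, it falls to almost $\cO(TOL^{-10/9})$ \cite[Cor.~1]{BCE}. The later papers \cite{BCEml,BLT} study different estimators, built on multilevel and median constructions, and we know of no other proof of these results.

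The proof in \cite{BCE} imports three theorems on the variance of an average over $N$ scrambled points.
\begin{enumerate}
\item[(i)] It is at most a constant times the MC variance. This is the theory of gain coefficients \cite{Owe97a,Owe98,Pan23}, extended to arbitrary $N$ in \cite{HY00,Ger15}.
\item[(ii)] It is almost $\cO(N^{-2+2A})$ under Owen's boundary growth condition with exponent $A$. He, Zheng, and Wang \cite{He23} proved this, strengthening the $L^1$ bound in \cite{Owe06}. Liu \cite{Liu24} gave another proof by estimating Walsh coefficients.
\item[(iii)] It is almost $\cO(N^{-3})$ for smooth integrands \cite{Owe97b,Owe08}, \cite[Thm.~6.25]{Dic13}.
\end{enumerate}
These are combined with Taylor expansions, whose terms are estimated one at a time by H\"older's inequality, and with a Lagrange multiplier computation.

This note proves the three propositions and the corollary of \cite{BCE} with three simplifications. First, (i)--(iii) become cases of one elementary inequality (Lemmas~\ref{lem:haar} and~\ref{lem:rates}). No formula for the gain coefficients is needed, and no separate treatment of the region near the boundary. Second, the nested estimates are made pointwise in the relative error of the inner average, and all their moments are controlled at once (Lemma~\ref{lem:moments}). This also weakens the hypotheses. Third, both work bounds are read off from one mean squared error inequality, without optimization or a third derivative of $f$.

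Most of the individual tools are known. The Haar analysis of scrambling, including the fact that distinct Haar components give uncorrelated errors, is due to Owen \cite{Owe97a}, who also bounded Haar coefficients by mixed derivatives \cite{Owe97b,Owe08}. Bounds in weighted Haar norms, of the same type as Lemma~\ref{lem:haar}, appear in \cite{HHY04}. Gain coefficients are bounded by point counts in \cite{NP01,Pan23}, and $N$ is reduced modulo a block length for Halton points in \cite{OP23}. The idea of deriving (ii) from the decay of coefficients comes from \cite{Liu24}. We keep the Taylor expansion and the conditioning on the outer points from \cite{BCE}. Our contribution is the short route through these ideas, in particular the weighted estimate \eqref{eq:coefficient}, which treats singular and smooth integrands together, and the use of Lemma~\ref{lem:moments}.

Section~\ref{sec:single} proves the variance bounds for a single integral. Section~\ref{sec:nested} defines the nested estimator and bounds its bias, variance, and work, in that order. Section~\ref{sec:conclusion} concludes.

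\section{Randomized quasi-Monte Carlo integration}\label{sec:single}

Unlabeled integrals are over the unit cube, $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product, and $|B|$ is the volume of $B$. For $u\subseteq\{1,\ldots,d\}$, the symbol $\partial^u$ denotes one derivative in each variable $z_j$ with $j\in u$. The remaining variables are written $\bs z_{-u}$.

\subsection{Scrambled sequences}

A dyadic box is a product of intervals $[a2^{-\ell},(a+1)2^{-\ell})\subseteq[0,1)$ with integers $a,\ell\ge0$. A $(t,d)$-sequence in base two, such as the Sobol' sequence, is defined by the following property. When it is cut into consecutive blocks of length $2^m$, for any $m\ge t$, each block has exactly $2^t$ points in every dyadic box of volume $2^{t-m}$.

Owen's scrambling \cite{Owe95} attaches an independent fair bit to every finite binary word, separately in each coordinate. A binary digit of a point is flipped if the bit attached to the word of its preceding original digits equals one. The scrambled sequence $\bs z^{(1)},\bs z^{(2)},\ldots$ has three immediate properties.
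\begin{enumerate}
\item[(S1)] Each point is uniform, because its digits receive independent fair flips.
\item[(S2)] It is almost surely a $(t,d)$-sequence, because scrambling permutes the dyadic boxes of each shape.
\item[(S3)] Its law is unchanged if the two halves of a fixed dyadic interval are exchanged by translation in one coordinate. Indeed, the exchange amounts to reversing one bit, whose word is determined by the bits of shorter words.
\end{enumerate}

Let $Q_N\varphi\coloneqq N^{-1}\sum_{n=1}^N\varphi(\bs z^{(n)})$, which is unbiased by (S1). By (S2), the Koksma--Hlawka inequality and the discrepancy bound for $(t,d)$-sequences \cite[Thm.~2.11 and Sec.~4.1]{Nie92} give, almost surely,
\begin{equation}\label{eq:KH}
\Big|Q_N\varphi-\int\varphi\Big|\le C_{\epsilon,d}\,N^{-1+\epsilon}\,\VHK(\varphi)\qquad(\epsilon>0).
\end{equation}
The constant $C_{\epsilon,d}$ depends only on $\epsilon$, $d$, and $t$. The Hardy--Krause variation $\VHK(\varphi)$ equals $\sum_{u\ne\emptyset}\int|\partial^u\varphi(\bs z_u,\bs 1_{-u})|\di\bs z_u$ when these derivatives are continuous on $[0,1]^d$.

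\subsection{Variance in the Haar basis}

The Haar basis of $L^2([0,1])$ consists of the constant $1$ and, for each dyadic interval $J$, the function equal to $|J|^{-1/2}$ on the left half of $J$, to $-|J|^{-1/2}$ on the right half, and to zero elsewhere. The products $\psi(\bs z)=\prod_j\psi_j(z_j)$ of such functions form an orthonormal basis of $L^2([0,1]^d)$. Let $B_\psi$ be the dyadic box on which $\psi\ne0$, and put $\Gamma_d\coloneqq2^{t+d}$.

\begin{lem}[Variance in the Haar basis]\label{lem:haar}
Let $\varphi\in L^2([0,1]^d)$ and $\sigma\ge0$. If $\sigma\le1$, or if $N$ is a power of two, then
\begin{equation}\label{eq:haar}
\V[Q_N\varphi]\le\Big(\frac{\Gamma_d}{N}\Big)^{1+\sigma}\sum_{\psi\ne1}|B_\psi|^{-\sigma}\langle\varphi,\psi\rangle^2 .
\end{equation}
In particular, $\sigma=0$ gives
\begin{equation}\label{eq:gain}
\V[Q_N\varphi]\le\frac{\Gamma_d}{N}\,\V[\varphi]\qquad\text{for all }N.
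\end{equation}
\end{lem}

\begin{proof}
Two distinct basis functions $\psi,\tilde\psi$ differ in some coordinate $j$. Name them so that $\psi_j$ is nonconstant and its interval $J$ is no longer than that of $\tilde\psi_j$. Then $\tilde\psi_j$ is constant on $J$. Exchanging the halves of $J$ negates $Q_N\psi$ and preserves $Q_N\tilde\psi$, so $\E[Q_N\psi\,Q_N\tilde\psi]=0$ by (S3). By (S1), $Q_N$ is continuous in $L^2$, and therefore
\[
\V[Q_N\varphi]=\sum_{\psi\ne1}\langle\varphi,\psi\rangle^2\,\E[(Q_N\psi)^2].
\]

Fix $\psi\ne1$ and cut the sequence into blocks of length $L\coloneqq\Gamma_d/|B_\psi|$. Halving all sides of $B_\psi$ produces $2^d$ boxes on which $\psi$ is constant. By (S2), every block has $2^t$ points in each of them. Hence $\psi$ sums to zero over a block, and it is nonzero at only $\Gamma_d$ points of the block. Only the last $r\coloneqq N\bmod L$ points contribute to $Q_N\psi$, and they lie in one block. The Cauchy--Schwarz inequality and (S1) give
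\[
\E[(Q_N\psi)^2]\le\frac{\Gamma_d}{N^2}\sum_{n=N-r+1}^{N}\E[\psi(\bs z^{(n)})^2]=\frac{\Gamma_d\,r}{N^2}.
\]
It remains to check that $r\le N(L/N)^\sigma$. If $L\ge N$, this follows from $r\le N$. If $L<N$, it follows from $r\le L$ when $\sigma\le1$, and from $r=0$ when $N$ is a power of two.
\end{proof}

\subsection{Singular and smooth integrands}

Write $w_j\coloneqq\min(z_j,1-z_j)$. The following condition was introduced in \cite{Owe06}.

\begin{asu}[Boundary growth]\label{asu:growth}
The derivatives $\partial^u\varphi$ are continuous on $(0,1)^d$, and
\[
|\partial^u\varphi(\bs z)|\le b\prod_{j=1}^d w_j^{-A_j}\prod_{j\in u}w_j^{-1}\qquad\text{for all }u\subseteq\{1,\ldots,d\},
\]
where $b<\infty$, $A_j>0$, and $A\coloneqq\max_jA_j<1/2$.
\end{asu}

Such a function is square integrable. Put $D_u\varphi\coloneqq\int\partial^u\varphi\di\bs z_{-u}$, regarded as a function on the cube that depends only on $\bs z_u$. The generalized Hardy--Krause variation of order one \cite[App.~F]{BCE} is given by $\VGHK(\varphi)^2=\sum_u\int(D_u\varphi)^2$. It may be infinite.

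\begin{lem}[Convergence rates]\label{lem:rates}
Given Assumption~\ref{asu:growth}, for every $\epsilon>0$,
\begin{align}
\V[Q_N\varphi]&\le b^2B_A^2\tilde C_{\epsilon,d}^2\,N^{-2+2\epsilon+2A}&&\text{for all }N,\label{eq:singular}\\
\V[Q_N\varphi]&\le\VGHK(\varphi)^2\,\tilde C_{\epsilon,d}^2\,N^{-3+2\epsilon}&&\text{if $N$ is a power of two}.\label{eq:smooth}
\end{align}
Apart from $d$ and $t$, the constant $\tilde C_{\epsilon,d}\ge1$ depends only on $\epsilon$, and $B_A\ge1$ depends only on $A$.
\end{lem}

\begin{proof}
Let $0<\epsilon\le s\le2$. Fix $\psi\ne1$, write $B=B_\psi=\prod_jJ_j$, and let $u$ be the set of coordinates in which $\psi_j$ is nonconstant. For $j\in u$, we have $\psi_j=|J_j|^{-1/2}\Lambda_j'$, where
\[
\Lambda_j(z_j)\coloneqq\operatorname{dist}(z_j,\mathbb R\setminus J_j)\le\min(|J_j|,w_j)\le|J_j|^{s/2}w_j^{1-s/2}.
\]
Integrate by parts in each $j\in u$. The boundary terms vanish, because $\Lambda_j$ vanishes linearly at both ends of $J_j$ and the function multiplying it is $\cO(w_j^{-A})$. Fubini's theorem applies, because every integrand that occurs is $\cO(\prod_jw_j^{-A})$. The Cauchy--Schwarz inequality then gives
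\begin{equation}\label{eq:coefficient}
\langle\varphi,\psi\rangle^2=\frac1{|B|}\Big(\int_BD_u\varphi\prod_{j\in u}\Lambda_j\Big)^2\le|B|^s\int_B(D_u\varphi)^2\prod_{j\in u}w_j^{2-s}.
\end{equation}
For fixed $u$, a point lies in exactly one box $B_\psi$ of each shape. The sum of $|B_\psi|^\epsilon$ over these boxes is the product of geometric series $(1-2^{-\epsilon})^{-|u|}$. Thus, whenever Lemma~\ref{lem:haar} applies with $\sigma=s-\epsilon$,
\begin{equation}\label{eq:weighted}
\V[Q_N\varphi]\le\frac{(\Gamma_d/N)^{1+s-\epsilon}}{(1-2^{-\epsilon})^d}\sum_{u\ne\emptyset}\int(D_u\varphi)^2\prod_{j\in u}w_j^{2-s}.
\end{equation}

The choice $s=2$ proves \eqref{eq:smooth} for $\epsilon\le2$, and hence for all $\epsilon$. For \eqref{eq:singular}, let $\epsilon\le1/2-A$ and choose $s=1-2A-\epsilon$, so that $0\le\sigma\le1$. By Jensen's inequality and Assumption~\ref{asu:growth}, each integral in \eqref{eq:weighted} is at most
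\[
b^2\int\prod_{j=1}^dw_j^{-2A-s}=b^2\int\prod_{j=1}^dw_j^{\epsilon-1}\le b^2(2/\epsilon)^d.
\]
This is \eqref{eq:singular} with $B_A=1$. Larger $\epsilon$ are covered by the case $\epsilon=1/2-A$, whose constant we absorb in $B_A$.
\end{proof}

\section{Nested integration}\label{sec:nested}

\subsection{Setting and notation}

Let $f$ be a real function on an open interval, such as $\mathbb R$ or $(0,\infty)$, and consider
\[
I\coloneqq\int_{[0,1]^{d_1}}f\Big(\int_{[0,1]^{d_2}}g(\bs y,\bs x)\di\bs x\Big)\di\bs y.
\]
The inner integrand is available through measurable approximations $g_h$, where $h>0$ is a discretization parameter. Write $\bar g_h(\bs y)\coloneqq\int g_h(\bs y,\bs x)\di\bs x$ and $I_h\coloneqq\int f(\bar g_h)$.

\begin{defn}[rDLQMC estimator \cite{BCE}]
Let $(\bs y^{(n)})_n$ be a scrambled $(t_1,d_1)$-sequence. For each $n$, let $(\bs x^{(n,m)})_m$ be a scrambling of one fixed $(t_2,d_2)$-sequence. All scramblings are independent. The estimator is
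\[
\IQ\coloneqq\frac1N\sum_{n=1}^Nf(\hat g_n),\qquad\hat g_n\coloneqq\frac1M\sum_{m=1}^Mg_h(\bs y^{(n)},\bs x^{(n,m)}).
\]
\end{defn}

\begin{asu}[Discretization]\label{asu:disc}
There are $C_{\mathrm{disc}},\eta,\gamma>0$ such that $|I_h-I|\le C_{\mathrm{disc}}h^\eta$ and one evaluation of $g_h$ costs $\cO(h^{-\gamma})$.
\end{asu}

\begin{asu}[Inverse inequality]\label{asu:inverse}
There is $k<\infty$ such that $\VHK(g_h(\bs y,\cdot))\le k\,|\bar g_h(\bs y)|$ for all $\bs y$.
\end{asu}

\begin{asu}[Integrability with exponent $p$]\label{asu:int}
There is $0<\delta<1$ such that $f(K\bar g_h)$ is defined and belongs to $L^p([0,1]^{d_1})$ for every constant $K\in(1-\delta,1+\delta)$.
\end{asu}

Fix $0<\epsilon<1$ and put
\[
\tau\coloneqq k\,C_{\epsilon,d_2}M^{-1+\epsilon}.
\]
As in \cite{BCE}, we always take $M$ large enough that $\tau<\delta$. Define the relative inner error $\xi_n$ by $\hat g_n=(1+\xi_n)\bar g_h(\bs y^{(n)})$. If $\bar g_h(\bs y^{(n)})=0$, then Assumption~\ref{asu:inverse} forces $\hat g_n=0$, and we set $\xi_n=0$.

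Given the outer points, the $\xi_n$ are independent, and the law of $\xi_n$ depends only on $\bs y^{(n)}$. All pairs $(\bs y^{(n)},\xi_n)$ have the law of one pair $(\bs y,\xi)$ with $\bs y$ uniform. By (S1), \eqref{eq:KH}, and Assumption~\ref{asu:inverse},
\begin{equation}\label{eq:xi}
\E[\xi\mid\bs y]=0\qquad\text{and}\qquad|\xi|\le\tau\quad\text{almost surely}.
\end{equation}

With $F_{\bs y}(K)\coloneqq f(K\bar g_h(\bs y))$, the estimator is the average of the values $F_{\bs y^{(n)}}(1+\xi_n)$. Put
\[
a_j(\bs y)\coloneqq F_{\bs y}^{(j)}(1)=\bar g_h(\bs y)^jf^{(j)}(\bar g_h(\bs y)),\qquad m_j(\bs y)\coloneqq\sup_{|K-1|\le\tau}|F_{\bs y}^{(j)}(K)|.
\]
If $|f^{(j)}|$ is monotonic, the supremum is attained at an endpoint, so
\[
m_j=|\bar g_h|^j\,|f^{(j)}(K\bar g_h)|\qquad\text{with}\qquad K=1\pm\tau\operatorname{sgn}\bar g_h,
\]
where the sign is $+$ for increasing and $-$ for decreasing $|f^{(j)}|$. This is the meaning of $K$ in the bounds of \cite{BCE}, and in \eqref{eq:bias} and \eqref{eq:variance} below.

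\begin{lem}[Finiteness of the moments]\label{lem:moments}
Given Assumption~\ref{asu:int}, let $f$ be $r$ times differentiable with $|f^{(r)}|$ monotonic. There are a constant $c$ and a finite set $\mathcal K\subset(1-\delta,1+\delta)$, depending only on $r$, $\tau$, and $\delta$, such that
\[
m_j\le c\sum_{K\in\mathcal K}|f(K\bar g_h)|\qquad(0\le j\le r).
\]
In particular, $a_j$ and $m_j$ belong to $L^p$ for $0\le j\le r$.
\end{lem}

\begin{proof}
Since $m_j$ increases with $\tau$, we may assume $\tau>0$. A $j$th finite difference of $F_{\bs y}$ with step $\lambda$ equals $\lambda^jF_{\bs y}^{(j)}$ at an intermediate point. Hence every compact subinterval of $(1-\delta,1+\delta)$ of positive length contains a point where $|F_{\bs y}^{(j)}|$ has a bound of the required form, with $c$ and $\mathcal K$ depending only on $j$ and the subinterval.

For $j=r$, take one subinterval on each side of $[1-\tau,1+\tau]$. By monotonicity, the larger of the two resulting values bounds $m_r$. For $j=r-1,\ldots,0$ in turn, take $[1-\tau,1+\tau]$ itself, on which $F_{\bs y}^{(j)}$ varies by at most $2\tau m_{j+1}$.
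\end{proof}

\begin{rmk}[Comparison with the original hypotheses]
Assumptions~\ref{asu:growth}--\ref{asu:inverse} and the monotonicity conditions below are taken from \cite{BCE}. In place of Assumption~\ref{asu:int}, that paper requires $f(K\bar g_h)\in W^{3,p}$ and $\bar g_h\in L^{3q}$ for the bias, and $f(K\bar g_h)\in W^{2,2p}$ and $\bar g_h\in L^{4q}$ for the variance, where $1/p+1/q=1$. We use only the consequences $f(K\bar g_h)\in L^1$ and $f(K\bar g_h)\in L^2$, respectively.
\end{rmk}

\subsection{Bias error analysis}

The first bound is \cite[Prop.~3]{BCE}.

\begin{prop}[Bias]\label{prop:bias}
Given Assumptions~\ref{asu:disc}--\ref{asu:int} with $p=1$, let $f$ be three times differentiable with $|f'''|$ monotonic. Then
\begin{equation}\label{eq:bias}
|\E[\IQ]-I|\le C_{\mathrm{disc}}h^\eta+\frac{\E[|\bar g_h|^2|f''(\bar g_h)|]\,k^2C_{\epsilon,d_2}^2}{2M^{2-2\epsilon}}+\frac{\E[|\bar g_h|^3|f'''(K\bar g_h)|]\,k^3C_{\epsilon,d_2}^3}{6M^{3-3\epsilon}},
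\end{equation}
and all the expectations are finite.
\end{prop}

\begin{proof}
Finiteness follows from Lemma~\ref{lem:moments}. We have $\E[\IQ]=\E[F_{\bs y}(1+\xi)]$ and $\E[a_0]=I_h$, and \eqref{eq:xi} gives $\E[a_1\xi]=0$. By Taylor's theorem and \eqref{eq:xi},
\[
|F_{\bs y}(1+\xi)-a_0-a_1\xi|\le\tfrac12|a_2|\tau^2+\tfrac16m_3\tau^3.
\]
Taking expectations and adding $|I_h-I|\le C_{\mathrm{disc}}h^\eta$ gives \eqref{eq:bias}.
\end{proof}

\subsection{Statistical error analysis}

The next bound is \cite[Prop.~4]{BCE}, where $C_{\epsilon,d}$ and $\tilde C_{\epsilon,d}$ share one symbol.

\begin{prop}[Variance]\label{prop:variance}
Given Assumptions~\ref{asu:inverse} and~\ref{asu:int} with $p=2$, let $f(\bar g_h)$ satisfy Assumption~\ref{asu:growth}, and let $f$ be twice differentiable with $|f''|$ monotonic. Then, for all $N$,
\begin{equation}\label{eq:variance}
\begin{split}
\V[\IQ]\le{}&\frac{2b^2B_A^2\tilde C_{\epsilon,d_1}^2}{N^{2-2\epsilon-2A}}+\frac{2\,\E[|\bar g_h|^2|f'(\bar g_h)|^2]\,k^2C_{\epsilon,d_2}^2}{NM^{2-2\epsilon}}\\
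&+\frac{\E[|\bar g_h|^4|f''(K\bar g_h)|^2]\,(\Gamma_{d_1}+1)\,k^4C_{\epsilon,d_2}^4}{2NM^{4-4\epsilon}},
\end{split}
\end{equation}
and all the expectations are finite. Any constant for which \eqref{eq:gain} holds may be used in place of $\Gamma_{d_1}$.
\end{prop}

\begin{proof}
Finiteness follows from Lemma~\ref{lem:moments}. Let $\nu$ be any constant with $\E[\xi^2\mid\bs y]\le\nu$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
F_{\bs y}(1+\xi)=a_0+a_1\xi+R,\qquad|R|\le\tfrac12m_2\xi^2.
\end{equation}
Put $\beta(\bs y)\coloneqq\E[R\mid\bs y]$, so that $\E[\beta^2]\le\E[R^2]\le\frac14\tau^2\nu\,\E[m_2^2]$. Let $Q_N$ denote the outer average. Conditioning on the outer points and applying \eqref{eq:gain} to $\beta$, we obtain
\begin{equation}\label{eq:split}
\begin{split}
\V[\IQ]&=\V[Q_N(a_0+\beta)]+\frac1N\,\E\big[\V[a_1\xi+R\mid\bs y]\big]\\
&\le2\,\V[Q_Na_0]+\frac{2\Gamma_{d_1}}N\,\E[\beta^2]+\frac2N\big(\E[a_1^2\xi^2]+\E[R^2]\big)\\
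&\le2\,\V[Q_Na_0]+\frac{2\nu}N\,\E[a_1^2]+\frac{(\Gamma_{d_1}+1)\tau^2\nu}{2N}\,\E[m_2^2].
\end{split}
\end{equation}
Now take $\nu=\tau^2$ and apply \eqref{eq:singular} to $a_0=f(\bar g_h)$.
\end{proof}

\subsection{Optimal work}

Fix $\alpha,\kappa\in(0,1)$ and $C_\alpha=\alpha^{-1/2}$. By Chebyshev's inequality, the error is at most $TOL$ with probability at least $1-\alpha$ if
\begin{equation}\label{eq:constraints}
|\E[\IQ]-I|\le(1-\kappa)\,TOL\qquad\text{and}\qquad C_\alpha\sqrt{\V[\IQ]}\le\kappa\,TOL.
\end{equation}
The optimal work $W^*_{\mathrm{rDLQ}}$ is the infimum of $NMh^{-\gamma}$ subject to \eqref{eq:constraints}. To bound it, one admissible choice of $(N,M,h)$ suffices.

Since $h$ now varies, the hypotheses must hold uniformly as $h\to0$, as they do in \cite[Rem.~8]{BCE}. Here this means that $b$, $A$, $k$, and $\delta$ do not depend on $h$, and that $\|f(K\bar g_h)\|_{L^2}$ stays bounded for each $K$. The following is \cite[Prop.~5]{BCE}.

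\begin{prop}[Optimal work]\label{prop:work}
Given Assumption~\ref{asu:disc}, let the hypotheses of Proposition~\ref{prop:variance} hold uniformly as $h\to0$. Then, for $0<\epsilon<1-A$,
\[
W^*_{\mathrm{rDLQ}}=\cO\Big(TOL^{-\left(\frac2{2-2\epsilon-2A}+\frac1{2-2\epsilon}+\frac\gamma\eta\right)}\Big)\qquad\text{as }TOL\to0.
\]
\end{prop}

\begin{proof}
Let $M$ be so large that $\tau\le\delta/2$. Lemma~\ref{lem:moments}, applied with $\delta/2$ in place of $\tau$, bounds $\E[a_1^2]$ and $\E[m_2^2]$ independently of $h$ and $M$. By \eqref{eq:taylor}, the bias is at most $C_{\mathrm{disc}}h^\eta+\frac12\nu\,\E[m_2]$. Together with \eqref{eq:split}, this gives
\begin{equation}\label{eq:mse}
\E[(\IQ-I)^2]=\cO\Big(h^{2\eta}+\nu^2+\V[Q_Na_0]+\frac\nu N\Big).
\end{equation}
For small $T>0$, choose
\[
h=T^{1/\eta},\qquad N=T^{-1/(1-\epsilon-A)},\qquad M=T^{-1/(2-2\epsilon)},
\]
with $N$ and $M$ rounded up to powers of two. Then $\nu=\tau^2=\cO(T)$ and $1/N\le T$, and $\V[Q_Na_0]=\cO(T^2)$ by \eqref{eq:singular}. So \eqref{eq:mse} is $\cO(T^2)$, and \eqref{eq:constraints} holds when $T$ is a sufficiently small fixed multiple of $TOL$. The product $NMh^{-\gamma}$ has the stated order.
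\end{proof}

For smooth integrands, the same inequality \eqref{eq:mse} yields \cite[Cor.~1]{BCE}. The exponent below tends to $10/9+\gamma/\eta$ as $\epsilon\to0$.

\begin{cor}[Optimal work for smooth integrands]\label{cor:smooth}
Let the hypotheses of Proposition~\ref{prop:work} hold with $\VGHK$ in place of $\VHK$, the derivatives $\partial^ug_h(\bs y,\cdot)$ being continuous on $[0,1]^{d_2}$ as in \cite{BCE}. Let $\VGHK(f(\bar g_h))$ stay bounded as $h\to0$. Then, for $0<\epsilon<1$,
\[
W^*_{\mathrm{rDLQ}}=\cO\Big(TOL^{-\left(\frac2{3-2\epsilon}+\frac{4-4\epsilon}{(3-2\epsilon)^2}+\frac\gamma\eta\right)}\Big)\qquad\text{as }TOL\to0.
\]
\end{cor}

\begin{proof}
Let $\varphi=g_h(\bs y,\cdot)$. Applying the identity $\phi(1)=\int_0^1(\phi+z\phi')\di z$ in each variable outside $u$ gives
\[
\int|\partial^u\varphi(\bs z_u,\bs 1_{-u})|\di\bs z_u\le\sum_{v\supseteq u}\int|D_v\varphi|.
\]
Hence $\VHK(\varphi)\le3^{d_2}\VGHK(\varphi)$. So Assumption~\ref{asu:inverse} holds with the constant $3^{d_2}k$, and \eqref{eq:mse} remains valid.

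Put $q=3-2\epsilon$. The claimed exponent is $4/q-2/q^2+\gamma/\eta$. It increases with $\epsilon\in(0,1)$, so we may assume $q\ge2$. Choose
\[
h=T^{1/\eta},\qquad N=T^{-2/q},\qquad M=T^{-(2q-2)/q^2},
\]
with $N$ and $M$ rounded up to powers of two. In the outer loop, \eqref{eq:smooth} gives $\V[Q_Na_0]=\cO(N^{-q})=\cO(T^2)$. It also applies in the inner loop, because the derivatives of $\varphi$ are bounded, and it allows $\nu=k^2\tilde C_{\epsilon,d_2}^2M^{-q}=\cO(T^{2-2/q})$. Thus $\nu/N=\cO(T^2)$, and $\nu^2=\cO(T^2)$ because $q\ge2$. Again \eqref{eq:mse} is $\cO(T^2)$, and we conclude as in Proposition~\ref{prop:work}.
\end{proof}

\begin{rmk}[Other randomizations]
A comment after \cite[Prop.~5]{BCE} extends that work bound beyond scrambled sequences. The expansion \eqref{eq:taylor} explains this too. If the outer points are uniform, and the inner errors are conditionally independent and satisfy \eqref{eq:xi}, then
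\[
\E|\IQ-I_h|\le\E|Q_Na_0-I_h|+\tau N^{-1/2}\,\E[a_1^2]^{1/2}+\tfrac12\tau^2\,\E[m_2].
\]
Suppose that the mean star discrepancy of the outer points is $\cO(N^{-1+\epsilon})$ for every $\epsilon>0$. Under Assumption~\ref{asu:growth}, Owen \cite[Thm.~5.7]{Owe06} shows that the first term is $\cO(N^{-1+\epsilon+A})$. The parameters of Proposition~\ref{prop:work} then give $\E|\IQ-I|=\cO(T)$, and Markov's inequality gives the tolerance with probability at least $1-\alpha$. Nothing above depends on this remark.
\end{rmk}

\section{Conclusion}\label{sec:conclusion}

The bias, variance, and work bounds for the rDLQMC estimator rest on two facts. In the outer loop, a Haar function sums to zero over every complete block of a scrambled sequence, and it meets at most $2^{t+d}$ points of the incomplete block. In the inner loop, the relative error is centered and bounded. One integration by parts and Taylor's theorem turn these facts into the bounds of \cite{BCE}, under weaker integrability hypotheses. The verification of the hypotheses for the expected information gain is a separate matter, treated in the appendices of \cite{BCE}, and we have not revisited it.

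\end{document}
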